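# The Size and Shape of the Set of Violated Global Optimality Conditions for DC Problems under Convex Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Glover showed that a feasible point minimizes a difference $p-f$ of continuous convex functions under convex inequality constraints exactly when every ε-subgradient of $f$ at that point passes a multiplier test. Thus the set of better feasible points and the set of failing subgradients are empty together. We compare these sets when they are not empty, without constraint qualification or differentiability. In $\mathbb R^n$, for strongly convex $f$, we bound the volume of the second set from below by an integral over the first. The constant is best possible for every dimension of the feasible set and all convexity moduli. In $\mathbb R^n$, for arbitrary continuous convex data, the relative interiors of the two sets are diffeomorphic once a Euclidean factor makes up any difference in dimension. In a Banach space, the failing pairs (ε, subgradient) form a set that is homotopy equivalent, in the norm topology, to the set of better points.

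**Key words:** DC optimization, ε-subdifferential, Toland duality, volume inequality, convex maximization.

## 1. Introduction

We study the difference convex (DC) problem

$$(P)\qquad \text{global minimize } \varphi(x):=p(x)-f(x)\quad\text{subject to } g_i(x)\le 0,\ i\in I,$$

where $I$ is a nonempty index set and $p,f,g_i$ are real-valued continuous convex functions on a real Banach space $X$. Let $C$ be the feasible set and fix $a\in C$.

Building on Hiriart-Urruty [7], Jeyakumar and Glover [10, Theorem 3.2] proved that $a$ solves $(P)$ if and only if every pair $(\varepsilon,v)$ with $\varepsilon\ge0$ and $v\in\partial_\varepsilon f(a)$ satisfies an asymptotic multiplier condition, recalled in (1) below. Write $B$ for the set of feasible points better than $a$, $V$ for the set of pairs that violate the condition, and $S$ for the set of slopes $v$ of these pairs. Their theorem says that $B=\emptyset$ if and only if $V=\emptyset$.

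Related results treat approximate minima [12], DC constraints [3, 11], qualification conditions under which the multipliers are exact [4], and global codifferentials [5]. Like the duality theorem of Toland [16] and Singer [14], they decide optimality or determine the optimal value. The closest work on the sets themselves is that of Zhang [19, Section 3.7.2]. He obtains homotopy equivalences between closed sublevel sets of a DC function and of its Toland dual, together with correspondences between Morse critical points and between handle decompositions.

We strengthen the theorem of Jeyakumar and Glover in three ways. None requires a constraint qualification or differentiability.

1. *Size* (Theorem 3.2). Let $X=\mathbb R^n$, and let $f-\frac12|\cdot|^2$ and $p-\frac12\langle A\cdot,\cdot\rangle$ be convex, where the symmetric matrix $A$ has eigenvalues $\lambda_i\ge0$. Then
$$\operatorname{vol}S\ \ge\ \prod_{i=1}^n\max\{1,\lambda_i\}^{1/2}\ \operatorname{vol}B .$$
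A weighted form covers feasible sets with empty interior. The constant is optimal in every case.
2. *Shape* (Theorem 3.3). Let $X=\mathbb R^n$, with no further assumption. The relative interiors of $B$ and $S$ are diffeomorphic up to a Euclidean factor.
3. *Homotopy type* (Theorem 3.1). In every Banach space, $B$ and $V$ are homotopy equivalent in the norm topologies.

The first two statements are the main results; the third is a constrained Banach space counterpart of Zhang's equivalence. Homotopy type determines neither the volume nor the diffeomorphism type of an open set. Moreover, for $(P)$ there is in general no change of variables that turns the objective into the dual objective (Example 3.1).

Section 2 interprets the multiplier condition and states two theorems on biconvex inequalities. Section 3 proves the results for $(P)$ and gives applications. Section 4 lists remaining questions. The appendix proves the two theorems of Section 2.

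## 2. ε-Subdifferentials and Biconvex Inequalities

Let $X'$ be the dual of $X$. The conjugate of $f$ is $f^*(v)=\sup_x\{v(x)-f(x)\}$. For $\varepsilon\ge0$ put

$$\partial_\varepsilon f(a)=\{v\in X' : f(x)-f(a)\ge v(x-a)-\varepsilon\ \ \forall x\in X\},$$
$$N_\varepsilon(a,C)=\{v\in X' : v(x-a)\le\varepsilon\ \ \forall x\in C\}.$$

Let $K\subset X'\times\mathbb R$ be the weak\* closed convex cone generated by the pairs

$$(u,\ \delta+u(a)-g_i(a)),\qquad i\in I,\ \delta\ge0,\ u\in\partial_\delta g_i(a).$$

We call $(\eta,v)\in\mathbb R\times X'$ *certified* if

$$\exists\,\gamma\in[0,\eta],\ \exists\,u\in\partial_\gamma p(a):\qquad \big(v-u,\ v(a)-u(a)+\eta-\gamma\big)\in K. \tag{1}$$

This is the condition of [10, Theorem 3.2]. No pair with $\eta<0$ is certified.

LEMMA 2.1. *The pair $(\eta,v)$ is certified if and only if $p(x)-p(a)\ge v(x-a)-\eta$ for all $x\in C$.*

*Proof.* If $\eta<0$, the inequality fails at $x=a$. If $\eta\ge0$, it says that $v\in\partial_\eta(p+\delta_C)(a)$, where $\delta_C$ is the indicator function of $C$. Since $p$ is continuous, the sum rule [18, Theorem 2.8.7] gives

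$$\partial_\eta(p+\delta_C)(a)=\bigcup_{0\le\gamma\le\eta}\big(\partial_\gamma p(a)+N_{\eta-\gamma}(a,C)\big).$$

By [10, Theorem 3.1], for $\beta\ge0$ we have $w\in N_\beta(a,C)$ if and only if $(w,w(a)+\beta)\in K$. These two facts give the claim. □

The next lemma rests on a standard selection argument; see Browder [2].

LEMMA 2.2. *Let $Y_1,Y_2$ be convex subsets of normed spaces. Let $Z$ be relatively open in $Y_1\times Y_2$, with all sections $\{y:(x,y)\in Z\}$ convex. Then the projection of $Z$ onto its image $O\subset Y_1$ is a homotopy equivalence.*

*Proof.* The sets $O_y=\{x:(x,y)\in Z\}$, $y\in Y_2$, form an open cover of the metric space $O$. Take a locally finite partition of unity $(\chi_y)$ subordinate to it, and put $s(x)=\sum_y\chi_y(x)y$. Then $s$ is continuous and $(x,s(x))\in Z$. The maps $(x,y)\mapsto(x,(1-t)y+ts(x))$, $0\le t\le1$, form a deformation retraction of $Z$ onto the graph of $s$. □

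In finite dimensions, $\operatorname{ri}$ denotes relative interior and $\cong$ denotes $C^\infty$ diffeomorphism. We write $\operatorname{vol}_k$ for $k$-dimensional Lebesgue measure and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. Here $\operatorname{vol}_0$ is counting measure and $\omega_0=1$. For a symmetric positive semidefinite operator $A$ with eigenvalues $\lambda_1,\dots,\lambda_k$, put

$$\kappa(A)=\prod_{i=1}^k\max\{1,\lambda_i\}^{1/2}.$$

Let $D\subset\mathbb R^k$ and $E\subset\mathbb R^l$ be nonempty open convex sets. Let $F:D\to\mathbb R$ and $H:E\to\mathbb R$ be convex, let $b$ be a bilinear form on $\mathbb R^k\times\mathbb R^l$, and let $c\in\mathbb R$. Denote by $U\subset D$ and $W\subset E$ the two projections of the open set

$$\{(x,v)\in D\times E:\ F(x)+H(v)-b(x,v)<c\}. \tag{2}$$

THEOREM 2.1. *Let $k=l=n$, $E=\mathbb R^n$ and $b(x,v)=\langle x,v\rangle$. Suppose that $F-\frac12\langle A\cdot,\cdot\rangle$ and $\frac12|\cdot|^2-H$ are convex, where $A$ is symmetric positive semidefinite. Then*
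$$\operatorname{vol}_nW\ge\kappa(A)\operatorname{vol}_nU.$$

THEOREM 2.2. *Let $k,l,D,E,F,H,b$ be arbitrary data as in (2), and let $r$ be the rank of $b$. There is an open set $\Omega\subset\mathbb R^r$ such that*
$$U\cong\Omega\times\mathbb R^{k-r},\qquad W\cong\Omega\times\mathbb R^{l-r}.$$

Both theorems are proved in the appendix.

## 3. Violated Conditions in Constrained DC Minimization

We allow a tolerance $\alpha\in\mathbb R$ and write $c=\varphi(a)-\alpha$. Define

$$\begin{aligned}
\Gamma&=\{(\varepsilon,v):\varepsilon\ge0,\ v\in\partial_\varepsilon f(a)\},\\
B_\alpha&=\{x\in C:\varphi(x)<c\},\\
V_\alpha&=\{(\varepsilon,v)\in\Gamma:(\varepsilon+\alpha,v)\text{ is not certified}\},\\
S_\alpha&=\{v:(\varepsilon,v)\in V_\alpha\text{ for some }\varepsilon\}.
\end{aligned}$$

The sets $B,V,S$ of the introduction correspond to $\alpha=0$.

Put $e(v)=f^*(v)+f(a)-v(a)\ge0$. Then $\Gamma=\{(\varepsilon,v):\varepsilon\ge e(v)\}$, so $\Gamma$ is convex. By Lemma 2.1, a pair $(\varepsilon,v)\in\Gamma$ lies in $V_\alpha$ exactly when some $x\in C$ satisfies

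$$p(x)-p(a)-v(x-a)+\varepsilon+\alpha<0. \tag{3}$$

For the least admissible value $\varepsilon=e(v)$, this reads

$$p(x)+f^*(v)-v(x)<c. \tag{4}$$

Since $f(x)=\sup_v\{v(x)-f^*(v)\}$, the sets $B_\alpha$ and $S_\alpha$ are the two projections of the solution set of (4) in $C\times\operatorname{dom}f^*$.

For $v\in\operatorname{dom}f^*$ put $d(v)=\varphi(a)-\inf_{x\in C}\{p(x)+f^*(v)-v(x)\}$, which may be $+\infty$. With $v$ ranging over $\operatorname{dom}f^*$, we then have

$$S_\alpha=\{v:d(v)>\alpha\},\qquad V_\alpha=\{(\varepsilon,v):0\le\varepsilon-e(v)<d(v)-\alpha\}. \tag{5}$$

THEOREM 3.1. *Let $X$ be a Banach space, and give $X$ and $X'$ their norm topologies. Let $Z_\alpha$ be the set of $(x,\varepsilon,v)\in C\times\Gamma$ satisfying (3). For every $\alpha$, the projections $Z_\alpha\to B_\alpha$ and $Z_\alpha\to V_\alpha$ are surjective homotopy equivalences.*

*Proof.* Surjectivity was shown above. The left side of (3) is jointly continuous, convex in $x$ and affine in $(\varepsilon,v)$. Hence Lemma 2.2 applies to both projections. □

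In particular $B_0$ and $V_0$ are empty together, which is [10, Theorem 3.2]. The violated conditions also determine how far the objective must rise on a path from $a$ to a better point.

COROLLARY 3.1. *Let $\beta>0$ and $v_0\in\partial f(a)$. The point $a$ can be joined to $B_0$ by a feasible path on which $\varphi<\varphi(a)+\beta$ if and only if $(0,v_0)$ can be joined to $V_0$ by a norm continuous path in $V_{-\beta}$.*

*Proof.* We have $(a,0,v_0)\in Z_{-\beta}$ and $Z_0\subset Z_{-\beta}$. The projections of $Z_{-\beta}$ induce bijections of path components, and they map $Z_0$ onto $B_0$ and $V_0$. So each statement says that the path component of $(a,0,v_0)$ in $Z_{-\beta}$ meets $Z_0$. □

We turn to volume. Some curvature of $f$ is needed here, since $S_\alpha\subset\{0\}$ when $f=0$. The hypothesis below can always be arranged by adding $\frac12|\cdot|^2$ to both $p$ and $f$. This leaves $B_\alpha$ unchanged, and $S_\alpha$ then refers to the new decomposition.

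THEOREM 3.2. *Let $X=\mathbb R^n$ and let $f-\frac12|\cdot|^2$ be convex. Let $C_0$ be a nonempty convex subset of $C$ of dimension $k$, for instance $C$ itself, and put $m=n-k$. Let $x_0\in C_0$, and let $A$ be a symmetric positive semidefinite operator on $\operatorname{span}(C_0-x_0)$ such that $p(x)-\frac12\langle A(x-x_0),x-x_0\rangle$ is convex on $C_0$. Then, for every $\alpha$,*

$$\operatorname{vol}_nS_\alpha\ \ge\ \kappa(A)\,\omega_m\int_{B_\alpha\cap C_0}\big(2(c-\varphi)\big)^{m/2}\,d\operatorname{vol}_k. \tag{6}$$

*For no choice of $n$, $k$ and $A$ can $\kappa(A)$ be replaced by a larger number.*

*Proof.* The function $H=f^*$ is finite. Moreover,

$$\tfrac12|v|^2-f^*(v)=\inf_x\big\{f(x)-\tfrac12|x|^2+\tfrac12|x-v|^2\big\}$$

is convex in $v$. After a translation and an orthogonal change of coordinates, $\operatorname{aff}C_0=\mathbb R^k\times\{0\}$. Write $x=(y,t)$ and $v=(v',v'')$ accordingly.

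Fix $c'<c$ and a nonempty bounded convex set $D_0\subset\operatorname{ri}C_0$ that is open in $\mathbb R^k$. For $\tau\ge1$ put

$$F_\tau(y,t)=p(y,0)+\tfrac\tau2|t|^2\quad\text{on}\quad D=D_0\times\{|t|<1\}.$$

Let $U_\tau,W_\tau$ be the projections of (2) for $F_\tau$, $H$, the scalar product and the level $c'$. Theorem 2.1, applied with the operator $A\oplus\tau\,\mathrm{Id}$, gives

$$\operatorname{vol}_nW_\tau\ge\kappa(A)\,\tau^{m/2}\operatorname{vol}_nU_\tau. \tag{7}$$

We claim that $W_\tau\subset S_\alpha$ for large $\tau$. Since $f$ is bounded on balls, $f^*(v)/|v|\to\infty$ as $|v|\to\infty$. As $D$ is bounded and $F_1$ is bounded below, $W_1$ is bounded. Also $W_\tau\subset W_1$. If $v\in W_\tau$, then for some $(y,t)\in D$,

$$p(y,0)+f^*(v)-\langle y,v'\rangle<c'+\langle t,v''\rangle-\tfrac\tau2|t|^2\le c'+\frac{|v''|^2}{2\tau}.$$

For large $\tau$ the right side is below $c$ on all of $W_1$. The claim now follows from (4).

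On the other side,

$$U_\tau=\{(y,t)\in D:\ p(y,0)+\tfrac\tau2|t|^2-f(y,t)<c'\}.$$

Substitute $s=\sqrt\tau\,t$. Continuity of $f$ and Fatou's lemma give

$$\begin{aligned}
\liminf_{\tau\to\infty}\tau^{m/2}\operatorname{vol}_nU_\tau
&\ge\operatorname{vol}_n\{(y,s):y\in D_0,\ \tfrac12|s|^2<c'-\varphi(y,0)\}\\
&=\omega_m\int_{D_0\cap\{\varphi<c'\}}\big(2(c'-\varphi)\big)^{m/2}\,d\operatorname{vol}_k .
\end{aligned}$$

Combine this with (7) and the claim. Then let $c'\uparrow c$ and let $D_0$ increase to $\operatorname{ri}C_0$. The relative boundary of $C_0$ is $\operatorname{vol}_k$-null, so monotone convergence yields (6).

For optimality, take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and numbers $b_i>1$ with $b_i\ge\lambda_i$. Let

$$C=C_0=\mathbb R^k\times\{0\},\qquad f=\tfrac12|\cdot|^2,\qquad p(x)=\tfrac12\sum_{i\le k}b_ix_i^2,$$

and choose $a$ and $\alpha$ with $c>0$. By (4), $S_\alpha$ is the ellipsoid

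$$\sum_{i\le k}(1-1/b_i)v_i^2+|v''|^2<2c.$$

The integral in (6), multiplied by $\omega_m$, is the volume of the ellipsoid

$$\sum_{i\le k}(b_i-1)y_i^2+|s|^2<2c.$$

The ratio of the two volumes is $\prod_i b_i^{1/2}$, which tends to $\kappa(A)$ as $b_i\downarrow\max\{1,\lambda_i\}$. If all $\lambda_i>1$, the choice $b_i=\lambda_i$ gives equality in (6). □

The weaker bound $\operatorname{vol}_nS_\alpha\ge\operatorname{vol}_nB_\alpha$ is elementary, because $\partial f(B_\alpha)\subset S_\alpha$ and $\nabla f^*$ is nonexpansive. Theorem 3.2 gains the factor $\kappa(A)$, which can be exponential in $n$. It also remains informative when $C$ has no interior: for $C_0=C$, the right side of (6) is positive whenever $B_\alpha\ne\emptyset$.

COROLLARY 3.2. *Let $X=\mathbb R^n$. Let $f-\frac12\langle Q\cdot,\cdot\rangle$ and $p-\frac12\langle A\cdot,\cdot\rangle$ be convex, where $Q$ is symmetric positive definite and $A$ is symmetric positive semidefinite. Put $\kappa_0=\det Q\cdot\kappa(Q^{-1/2}AQ^{-1/2})$. Then*

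$$\operatorname{vol}_nS_\alpha\ge\kappa_0\operatorname{vol}_nB_\alpha,\qquad \operatorname{vol}_{n+1}V_\alpha\ge\kappa_0\int_C\max\{c-\varphi(x),0\}\,dx .$$

*Proof.* We may assume that $C$ has interior points, since otherwise the right sides vanish. The substitution $\tilde x=Q^{1/2}x$, $\tilde v=Q^{-1/2}v$ reduces the first inequality to (6) with $k=n$. By (5) and Fubini's theorem, $\operatorname{vol}_{n+1}V_\alpha=\int_\alpha^\infty\operatorname{vol}_nS_\beta\,d\beta$. Integrating the first inequality therefore gives the second. □

The next result needs no strong convexity. For $X=\mathbb R^n$ put

$$\mathring B_\alpha=B_\alpha\cap\operatorname{ri}C,\qquad \mathring S_\alpha=S_\alpha\cap\operatorname{ri}\operatorname{dom}f^*,\qquad \mathring V_\alpha=V_\alpha\cap\operatorname{ri}\Gamma .$$

THEOREM 3.3. *Let $X=\mathbb R^n$, $k=\dim C$ and $l=\dim\operatorname{dom}f^*$. Let $r$ be the rank of the scalar product as a pairing between the subspaces parallel to $\operatorname{aff}C$ and $\operatorname{aff}\operatorname{dom}f^*$. For every $\alpha$, the sets $\mathring B_\alpha$ and $\mathring S_\alpha$ are dense in $B_\alpha$ and $S_\alpha$, and there is an open set $\Omega\subset\mathbb R^r$ with*

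$$\mathring B_\alpha\cong\Omega\times\mathbb R^{k-r},\qquad \mathring S_\alpha\cong\Omega\times\mathbb R^{l-r},\qquad \mathring V_\alpha\cong\mathring S_\alpha\times\mathbb R .$$

*In particular, $\mathring B_\alpha\cong\mathring S_\alpha$ when $k=l$.*

*Proof.* Put $D=\operatorname{ri}C$ and $E=\operatorname{ri}\operatorname{dom}f^*$. Let $(x,v)\in C\times\operatorname{dom}f^*$ satisfy (4). By convexity in each variable, (4) persists when $x$ is moved slightly along a segment towards a point of $D$, or $v$ along a segment towards a point of $E$. The moved point lies in $D$ or $E$, respectively. This proves the density assertion. It also shows that $\mathring B_\alpha$ and $\mathring S_\alpha$ are the projections of the solution set of (4) in $D\times E$.

Choose origins in $D$ and $E$. The scalar product becomes a bilinear form of rank $r$, plus affine functions of $x$ and of $v$, which we absorb into $p$ and $f^*$. Theorem 2.2 gives the first two diffeomorphisms.

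Finally, $\operatorname{ri}\Gamma=\{(\varepsilon,v):v\in E,\ \varepsilon>e(v)\}$ by [13, Lemma 7.3]. By (3), $\mathring V_\alpha$ is open in $\operatorname{aff}\Gamma$. By (5), it projects onto $\mathring S_\alpha$ with intervals as fibres. Lemma 5.3 below gives the third diffeomorphism. □

Every open set $O\ne\mathbb R^n$ occurs as $\mathring B_0$ with $k=l=n$. To see this, put $Y=\mathbb R^n\setminus O$, and take $C=\mathbb R^n$, $a\in Y$, $f=\frac12|\cdot|^2$ and Asplund's function

$$p(x)=\sup_{y\in Y}\big\{\langle x,y\rangle-\tfrac12|y|^2\big\}.$$

Then $\varphi=-\frac12\operatorname{dist}(\cdot,Y)^2$, so $B_0=O$. Theorem 3.3 thus carries more information than a homotopy equivalence. For example, Whitehead's open subset of $\mathbb R^3$ [17] is contractible but not homeomorphic to $\mathbb R^3$.

EXAMPLE 3.1. Let $C=[0,1]$, $f(x)=x^2/2$, $p(x)=x^2/2+x$ and $a=1/2$. Inequality (4) reads $x+(x-v)^2/2<c$. For $0<c<1/2$ we obtain

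$$B_\alpha=[0,c),\qquad S_\alpha=(-\sqrt{2c},\sqrt{2c}).$$

Hence relative interiors cannot be omitted from Theorem 3.3. For $0<\alpha<\beta<1/2$, the set $B_\alpha\setminus B_\beta=\mathring B_\alpha\setminus\mathring B_\beta$ is connected, while $S_\alpha\setminus S_\beta$ is not. So no single homeomorphism serves for both tolerances.

### 3.1. Weakly Convex Programming

Let $X=\mathbb R^n$ and $f=\frac\rho2|\cdot|^2$ with $\rho>0$. Then (4) becomes $\varphi(x)+\frac\rho2|x-v/\rho|^2<c$. Thus $\rho^{-1}S_\alpha$ is the union of the open balls with centres $x\in B_\alpha$ and radii $\sqrt{2(c-\varphi(x))/\rho}$. Here $l=n$ and $r=k$. By Theorem 3.3, this union is diffeomorphic to $\mathring B_\alpha\times\mathbb R^{n-k}$.

### 3.2. Convex Global Maximization

Maximizing a gauge gives a statement about polar sets.

COROLLARY 3.3. *Let $C_1,C_2\subset\mathbb R^n$ be compact convex sets with the origin in their interiors, and let $C_1^\circ,C_2^\circ$ be their polars. Then*

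$$(\operatorname{int}C_1)\setminus C_2\ \cong\ (\operatorname{int}C_2^\circ)\setminus C_1^\circ .$$

*Proof.* Take $C=C_1$, $p=0$, $a=0$ and $\alpha=1$, and let $f$ be the gauge of $C_2$. Then $f^*$ is the indicator function of $C_2^\circ$. By (4), $B_1=C_1\setminus C_2$ and $S_1=C_2^\circ\setminus C_1^\circ$. Apply Theorem 3.3 with $k=l=n$. □

### 3.3. Fractional Programming and DC Constraints

Suppose that $p\ge0$ and $f>0$ on $C$. The feasible points at which $p/f<p(a)/f(a)$ form the set $B_0$ for the convex pair $(f(a)p,\ p(a)f)$. Applied to this pair, each of Theorems 3.1–3.3 describes, under its own hypotheses, the violations of the fractional optimality condition in [10, Theorem 3.5].

Suppose instead that $a$ is feasible for finitely many constraints $g_i\le h_i$, with $g_i,h_i$ continuous and convex. Using the improvement function as in [3], put

$$\tilde f=f+\sum_ih_i,\qquad \tilde p=\tilde f+\max\Big\{\varphi-\varphi(a),\ \max_i(g_i-h_i)\Big\}.$$

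Both functions are continuous and convex. For the unconstrained minimization of $\tilde p-\tilde f$, the set $B_0$ consists of the *strictly* feasible points better than $a$. Under their respective hypotheses, our theorems compare this set with the violations of the inclusions $\partial_\varepsilon\tilde f(a)\subset\partial_\varepsilon\tilde p(a)$, $\varepsilon\ge0$.

## 4. Conclusions and Further Research

The violated conditions in the Jeyakumar–Glover criterion determine the homotopy type of the set of better points. In $\mathbb R^n$ they determine its relative interior up to diffeomorphism and Euclidean factors. When $f$ is also strongly convex, their volume obeys the optimal bound (6).

Two questions remain. We have exhibited cases of equality in (6), but have not classified them. For DC constraints, Section 3.3 covers only the strictly feasible better points, and it would be useful to describe the whole set of better points in a similar way.

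## 5. Appendix – Projections of Biconvex Inequalities

We first treat smooth data by a flow and then pass to the limit. For a diffeomorphism the limit needs care, since the maps obtained for smooth approximations need not converge to an injective map.

Let $D,E\subset\mathbb R^n$ be nonempty, open and convex. Call $(F,H)$ a *regular pair* if $F:D\to\mathbb R$ and $H:E\to\mathbb R$ are $C^\infty$ with positive definite Hessians, and

$$L(x,v)=F(x)+H(v)-\langle x,v\rangle$$

has compact sublevel sets in $D\times E$. Put $w(x)=\min_vL(x,v)$ and $w_*(v)=\min_xL(x,v)$. A convex combination of two regular pairs on $D\times E$ is regular, because each of its sublevel sets is closed in the union of the two corresponding compact sets.

The next lemma uses a family of flows indexed by an orthogonal projection $\Pi$. For $\Pi=\mathrm{Id}$ the flow is a reparametrized form of a classical device: the difference of two solutions of a Hamilton–Jacobi equation satisfies a linear transport equation [6, Section 3.3]. The solutions here are Moreau envelopes, whose differences are studied in [8, 15]. That case serves only as a tool. The other projections give dissipative flows, which yield the optimal constant for every $A$.

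LEMMA 5.1. *To each regular pair and each orthogonal projection $\Pi$ of $\mathbb R^n$ one can attach a smooth injective map $\Psi:D\to E$ with the following properties.*

(i) *$w_*\circ\Psi\le w$.*

(ii) *If $\Pi=\mathrm{Id}$, then $\Psi$ is a diffeomorphism onto $E$ and $w_*\circ\Psi=w$. Along a segment of regular pairs, $\Psi$ is jointly smooth in the point and the parameter.*

(iii) *Suppose that $F''\succeq A\succeq0$ and $H''\preceq\mathrm{Id}$, and that $\Pi$ projects onto the span of the eigenvectors of $A$ with eigenvalues greater than $1$. Then $\det\Psi'\ge\kappa(A)$.*

*Proof.* We have $L_x=\nabla F(x)-v$ and $L_v=\nabla H(v)-x$. For $\theta\in[0,1]$ put

$$\xi=L_x+L_v,\qquad R=\theta L_x-(1-\theta)L_v,$$
$$G_1=(1-\theta)\mathrm{Id}+\theta F''(x),\qquad G_2=\theta\,\mathrm{Id}+(1-\theta)H''(v).$$

Both matrices are positive definite. With a dot denoting $d/d\theta$, consider on $D\times E$ the smooth system

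$$G_1\dot x=-\xi+\tfrac12\Pi\xi,\qquad G_2\dot v=\tfrac12\Pi\xi. \tag{8}$$

Along any solution,

$$\dot R=\xi+\theta(F''\dot x-\dot v)-(1-\theta)(H''\dot v-\dot x)=\xi+G_1\dot x-G_2\dot v=0 .$$

We use only solutions with $R=0$. On these, $L_x=(1-\theta)\xi$ and $L_v=\theta\xi$. Therefore

$$\Lambda:=L+\tfrac12\langle L_x,L_v\rangle=L+\tfrac12\theta(1-\theta)|\xi|^2\ \ge\ L, \tag{9}$$

with equality at $\theta=0$ and $\theta=1$. Differentiating the definition of $\Lambda$ gives

$$\begin{aligned}
\dot\Lambda&=\tfrac12\langle L_x+F''L_v,\dot x\rangle+\tfrac12\langle L_v+H''L_x,\dot v\rangle\\
&=\tfrac12\langle\xi,G_1\dot x+G_2\dot v\rangle=-\tfrac12|\xi-\Pi\xi|^2\le0.
\end{aligned} \tag{10}$$

At $\theta=0$, the equation $R=0$ defines the set $\Sigma_0=\{L_v=0\}$. This is the graph over $D$ of the minimizer of $L(x,\cdot)$. The minimizer exists by compactness, is unique by strict convexity, and is smooth by the implicit function theorem. Likewise, at $\theta=1$ the equation defines $\Sigma_1=\{L_x=0\}$, a smooth graph over $E$.

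Start (8) at the point of $\Sigma_0$ above $x_0\in D$. By (9) and (10), the solution stays in the compact set $\{L\le w(x_0)\}$. So it exists on $[0,1]$ and ends in $\Sigma_1$. Define $\Psi(x_0)=v(1)$. This map is smooth. It is injective because solutions are unique and $\Sigma_1$ is a graph over $E$. Also

$$w_*(\Psi(x_0))=\Lambda(1)\le\Lambda(0)=w(x_0),$$

which is (i).

If $\Pi=\mathrm{Id}$, then $\Lambda$ is constant. By (9), solutions starting in $\Sigma_1$ can then be continued backwards to $\theta=0$, and they give a smooth inverse of $\Psi$. Along a segment of regular pairs, the vector field and the initial point depend smoothly on the parameter. This proves (ii).

For (iii), observe that $R=0$ means

$$z:=(1-\theta)x+\theta\nabla F(x)=\theta v+(1-\theta)\nabla H(v).$$

Thus $z(0)=x_0$ and $z(1)=\Psi(x_0)$. By (8),

$$\dot z=v-\nabla H(v)+\tfrac12\Pi\xi=\tfrac12\Pi\big(\nabla F(x)-x\big)+\big(\mathrm{Id}-\tfrac12\Pi\big)\big(v-\nabla H(v)\big).$$

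The matrix $J=\partial z/\partial x_0$ equals both $G_1\,\partial x/\partial x_0$ and $G_2\,\partial v/\partial x_0$. Hence $J(0)=\mathrm{Id}$ and

$$\dot J=\Big[\tfrac12\Pi(F''-\mathrm{Id})G_1^{-1}+\big(\mathrm{Id}-\tfrac12\Pi\big)(\mathrm{Id}-H'')G_2^{-1}\Big]J .$$

The matrices $\mathrm{Id}-\frac12\Pi$ and $(\mathrm{Id}-H'')G_2^{-1}$ are symmetric positive semidefinite, so their product has nonnegative trace. Inversion reverses the order of positive definite matrices, so for $0<\theta<1$,

$$(F''-\mathrm{Id})G_1^{-1}=\theta^{-1}(\mathrm{Id}-G_1^{-1})\succeq(A-\mathrm{Id})\big((1-\theta)\mathrm{Id}+\theta A\big)^{-1}.$$

Liouville's formula now gives $\det J(1)>0$ and

$$\log\det J(1)\ge\frac12\sum_{\lambda_i>1}\int_0^1\frac{\lambda_i-1}{1-\theta+\theta\lambda_i}\,d\theta=\frac12\sum_{\lambda_i>1}\log\lambda_i=\log\kappa(A).\qquad\square$$

We use the following theorem of Azagra [1]: if $G$ is a real-valued convex function on an open convex subset of $\mathbb R^n$ and $\eta>0$, then there is a real-analytic convex function on that set lying between $G-\eta$ and $G$.

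LEMMA 5.2. *Let $F$ be a real-valued convex function on a nonempty open convex set $D\subset\mathbb R^n$. There are $C^\infty$ functions $F_j$ on $D$, with positive definite Hessians, that decrease pointwise to $F$ and are such that $F_j-t|\cdot|^2$ has compact sublevel sets in $D$ for all $j\ge1$ and $t\in\mathbb R$.*

*Proof.* Put $\beta(x)=|x|^4+1/\operatorname{dist}(x,\mathbb R^n\setminus D)$, omitting the second term if $D=\mathbb R^n$. The distance is positive and concave on $D$, so $\beta$ is convex. Choose smooth convex functions $\tilde F_j$ with

$$F+2^{-j}(\beta+1)\le\tilde F_j\le F+2^{-j}(\beta+2),$$

and put $F_j=\tilde F_j+2^{-j}|\cdot|^2$. The sequence decreases because $\beta+2\le2(\beta+1)$, and it converges to $F$. Since $F$ has an affine minorant, the sublevel sets in question are bounded and stay a positive distance from the boundary of $D$. They are closed in $D$, hence compact. □

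*Proof of Theorem 2.1.* Apply Lemma 5.2 to $F-\frac12\langle A\cdot,\cdot\rangle$ and add the quadratic back. This gives $F_j\downarrow F$ with $F_j''\succ A$ and with the compactness property of that lemma.

Let $\ell$ be an affine minorant of $\frac12|\cdot|^2-H$, so that $q:=\frac12|\cdot|^2-\ell\ge H$. Let $\rho_j$ be an even nonnegative mollifier supported in the ball of radius $1/j$, and put

$$H_j=(1-1/j)\,H*\rho_j+q/j .$$

Jensen's inequality gives $H_j\ge H$. Also $H_j\to H$ pointwise and $j^{-1}\mathrm{Id}\preceq H_j''\preceq\mathrm{Id}$. The function $L_j$ of the pair $(F_j,H_j)$ satisfies

$$L_j(x,v)\ge\big(F_j(x)-j|x|^2\big)+\big(H_j(v)-|v|^2/(4j)\big).$$

Both terms are bounded below and have compact sublevel sets, so the pair is regular.

Let $U_j,W_j$ be the projections of $\{L_j<c\}$, and let $\Psi_j$ be the map of Lemma 5.1(iii). By (i), $\Psi_j(U_j)\subset W_j$. Since $F_j\ge F$ and $H_j\ge H$, we have $W_j\subset W$. The change of variables formula gives

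$$\kappa(A)\operatorname{vol}_nU_j\le\operatorname{vol}_nW .$$

Each point of $U$ lies in $U_j$ for all large $j$. Fatou's lemma completes the proof. □

The next lemma is a version with parameters of the well-known fact that an open star-shaped set is diffeomorphic to Euclidean space. We follow the usual radial construction.

LEMMA 5.3. *Let $O\subset\mathbb R^r\times\mathbb R^m$ be open, with convex fibres over its projection $\Omega\subset\mathbb R^r$. Then $O\cong\Omega\times\mathbb R^m$.*

*Proof.* Assume $m\ge1$. The construction in Lemma 2.2, with a smooth partition of unity, gives a smooth section. After subtracting it, $\Omega\times\{0\}\subset O$. Choose a smooth function $\chi\ge0$ on $\mathbb R^{r+m}$ with $O=\{\chi>0\}$, and define on $O$ the smooth function

$$\mu(y,z)=1+|z|^2\Big(\int_0^1\frac{dt}{\chi(y,tz)}\Big)^2 .$$

Fix $y\in\Omega$ and a unit vector $u$. Let $[0,\bar\rho)$ be the set of $\rho\ge0$ with $(y,\rho u)\in O$. On this interval,

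$$\mu(y,\rho u)=1+\Big(\int_0^\rho\frac{ds}{\chi(y,su)}\Big)^2$$

is nondecreasing. If $\bar\rho<\infty$, then $\chi(y,su)=O(\bar\rho-s)$, so the integral diverges as $\rho\uparrow\bar\rho$. Whether or not $\bar\rho$ is finite, $\rho\,\mu(y,\rho u)$ therefore increases strictly from $0$ to $\infty$.

Hence $(y,z)\mapsto(y,\mu(y,z)z)$ is a smooth bijection of $O$ onto $\Omega\times\mathbb R^m$. Its Jacobian determinant is $\mu^{m-1}(\mu+\langle z,\nabla_z\mu\rangle)>0$. □

To pass to the limit we correct the maps successively by the standard isotopy extension construction [9, Chapter 8].

LEMMA 5.4. *If $k=l=r$ and $b(x,v)=\langle x,v\rangle$ in (2), then $U\cong W$.*

*Proof.* The case $r=0$ is trivial. Otherwise take $F_j\downarrow F$ and $H_j\downarrow H$ from Lemma 5.2, and define $(F_s,H_s)$ for $j\le s\le j+1$ by linear interpolation. These pairs are regular, since $\langle x,v\rangle\le\frac12|x|^2+\frac12|v|^2$.

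Let $U_s,W_s$ be the projections of $\{L_s<c\}$. They are open, increase with $s$, and have unions $U$ and $W$. Lemma 5.1(ii) gives diffeomorphisms $\Psi_s:D\to E$ with $\Psi_s(U_s)=W_s$, depending smoothly on $s$ in each interval $[j,j+1]$.

For an open set $O\subset\mathbb R^r$, define the compact set

$$O^{[j]}=\{z\in O:\ |z|\le j,\ \operatorname{dist}(z,\mathbb R^r\setminus O)\ge1/j\}.$$

We construct diffeomorphisms $\Theta_j$ of $E$, each equal to the identity outside a compact subset of $W_j$. Then $\Phi_j=\Theta_j\circ\Psi_j$ maps $U_j$ onto $W_j$. Begin with $\Theta_1=\mathrm{id}$ and $Y_0=\emptyset$. Given $\Theta_j$ and $Y_{j-1}$, put

$$Y_j=Y_{j-1}\cup U_j^{[j]}\cup\Phi_j^{-1}\big(W_j^{[j]}\big).$$

This is a compact subset of $U_j$. Consequently

$$\{\Psi_s(x):x\in Y_j,\ j\le s\le j+1\}$$

is a compact subset of $W_{j+1}$. Choose a smooth function $\chi$ with compact support in $W_{j+1}$ that equals $1$ on this set.

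Let $\sigma_s$, $j\le s\le j+1$, be the flow of the time-dependent vector field $\chi\cdot\big((\partial_s\Psi_s)\circ\Psi_s^{-1}\big)$, with $\sigma_j=\mathrm{id}$. For $x\in Y_j$, the curve $s\mapsto\Psi_s(x)$ is an integral curve of this field. So $\sigma_{j+1}\circ\Psi_j=\Psi_{j+1}$ on $Y_j$. Put $\Theta_{j+1}=\Theta_j\circ\sigma_{j+1}^{-1}$. This map is the identity outside a compact subset of $W_{j+1}$, and

$$\Phi_{j+1}=\Phi_j\quad\text{on }Y_j.$$

The sets $Y_j$ increase, and each point of $U$ has a neighbourhood contained in $Y_j$ for all large $j$. Hence $\Phi=\lim_j\Phi_j$ is a well-defined local diffeomorphism from $U$ to $W$. It is injective because any two points of $U$ lie in a common $Y_j$. It is surjective because each point of $W$ lies in some $W_j^{[j]}$, and $W_j^{[j]}\subset\Phi_j(Y_j)=\Phi(Y_j)$. □

*Proof of Theorem 2.2.* Write $b(x,v)=\langle T_1x,T_2v\rangle$ with surjective linear maps $T_1:\mathbb R^k\to\mathbb R^r$ and $T_2:\mathbb R^l\to\mathbb R^r$. On the open convex sets $T_1D$ and $T_2E$ define

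$$\bar F(y)=\inf\{F(x):x\in D,\ T_1x=y\},\qquad \bar H(z)=\inf\{H(v):v\in E,\ T_2v=z\}.$$

Each of these convex functions is either finite everywhere on its set or identically $-\infty$ there [13, Theorem 7.2]. The sets $T_1U$ and $T_2W$ are the projections of

$$\{(y,z)\in T_1D\times T_2E:\ \bar F(y)+\bar H(z)-\langle y,z\rangle<c\}.$$

If both functions are finite, Lemma 5.4 gives $T_1U\cong T_2W$. Otherwise $T_1U=T_1D$ and $T_2W=T_2E$, and both are diffeomorphic to $\mathbb R^r$ by Lemma 5.3 with a point as base.

Put $\Omega=T_1U$. The fibre of the open set $U$ over $y\in\Omega$ is

$$\Big\{x\in D:\ T_1x=y,\ \ F(x)<c+\sup_{v\in E}\big(\langle y,T_2v\rangle-H(v)\big)\Big\},$$

which is convex. Lemma 5.3 gives $U\cong\Omega\times\mathbb R^{k-r}$. By symmetry, $W\cong T_2W\times\mathbb R^{l-r}\cong\Omega\times\mathbb R^{l-r}$. □
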